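\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Int}{\operatorname{int}}

\title{\LARGE \bf Control Lyapunov-Barrier Functions Beyond Strict Compatibility:\\ Boundary Chains and Smooth Patching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control Lyapunov function (CLF) $V$ and a control barrier function (CBF) $h$ can be patched into one certificate of stability and safety if the safe set is compact and, at each boundary point, some input strictly decreases both. We replace this hypothesis by a weaker one, chain compatibility, which allows $V$ to increase under every safe input on part of the boundary. We consider locally Lipschitz control-affine systems with a convex input set, a possibly unbounded safe set with regular boundary, and a CLF that is proper on this set. Chain compatibility then yields a $C^1$ function whose $1$-sublevel set is exactly the safe set. It satisfies the CLF inequality in the interior, and also on the boundary if the CBF is strict. For compact safe sets and unconstrained inputs we prove a converse: $V$ can be patched within arbitrarily thin boundary bands, with a fixed scaling, input bound and robust decay margin, if and only if $h$ is a strict CBF and the pair is chain compatible. The auxiliary functions of the chain can then be taken polynomial. In this setting, for single-input systems with $C^1$ dynamics and a strict $C^2$ barrier, we also characterize chains of length at most one by the sliding motion on the boundary.
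\end{abstract}

\section{Introduction}

A safe stabilizing controller must bring the state to an equilibrium without leaving a prescribed set. Control Lyapunov functions (CLFs) \cite{artstein,sontag} certify the first requirement and control barrier functions (CBFs) \cite{ames} the second. A control Lyapunov-barrier function (CLBF) \cite{romdlony} certifies both with one inequality. Having a CLF and a CBF separately is not enough to obtain one, since a bounded obstacle already rules it out \cite{braun}. Converse theorems \cite{meng,mestres} derive such certificates from suitable feedback laws, and \cite{mestres} also gives sufficient conditions for replacing an incompatible CBF-CLF pair by a compatible one.

Quartz, Fitzsimmons, and Liu \cite{quartz} showed, under a local assumption at the origin, that a compact safe set is a sublevel set of a CLBF exactly when some strictly compatible pair exists. Strict compatibility asks for an input that strictly decreases both the CLF $V$ and the barrier $h$ at each boundary point. They list the relaxation of this condition and the removal of compactness as future work. Liu and Fitzsimmons \cite[Theorem~1]{liufitz} gave an explicit construction for a given strictly compatible pair. It rescales $V$ and otherwise changes it only in a thin band along the boundary. Theirs is the theorem we improve.

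Liu \cite{liu} extended that construction to bounded inputs, keeping compactness and strict compatibility. Meng and Liu \cite{mengliu} obtained a possibly nonsmooth CLBF from a Zubov equation, assuming compatibility throughout a boundary band. Wang and Krsti\'c \cite{wang} characterized the decrease condition for monotone functions of $(V,h)$ on the interior of a possibly unbounded safe set. They also gave closed forms under compatibility on the whole interior and growth conditions. These results do not determine when a given CLF that conflicts with the barrier can be kept outside a thin band.

We address this question by letting the patch descend below $V$ before it rises to the boundary value. The descents and ascents are recorded by a finite chain of auxiliary functions, subject to pointwise inequalities on the boundary alone. Under the standing assumptions of Section~\ref{sec:prelim}, we prove the following.
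\begin{enumerate}
\item A chain yields a $C^1$ certificate for the exact safe set (Theorem~\ref{thm:patch}). The set may be unbounded, the inputs may lie in a convex set, and the barrier inequality need not be strict. Strict decrease holds in the interior, and on the boundary wherever the barrier permits it. Theorem~1 of \cite{liufitz} is the case of a strict chain of length zero on a compact set.
\item For compact sets and unconstrained inputs, a strict CBF together with a chain is necessary and sufficient for patching in arbitrarily thin bands with uniform bounds (Theorem~\ref{thm:exact}). Uniform patches that stay above the scaled CLF, as in \cite{liufitz}, exist only under strict compatibility (Proposition~\ref{prop:below}).
\item If in addition there is one input, the dynamics are $C^1$, and $h$ is a strict $C^2$ barrier, a trajectory condition characterizes chains of length at most one (Theorem~\ref{thm:slide}). For planar strict-feedback systems with a barrier that has positive second derivative in the actuated state, a backstepping CLF can then be patched uniformly if and only if every safe state can be steered safely to the origin (Corollary~\ref{cor:back}).
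\end{enumerate}

Our conditions are related to the control-sharing property used to unite or merge two CLFs \cite{andrieu,grammatico}. Reshaping a CLF near the boundary appears in \cite{reis}, where an additional controller state rotates it to remove boundary equilibria. The connection between CBF controllers and projected dynamics on the boundary is studied in \cite{delim}.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\subsection{System description}

We study the system
\begin{equation}\label{eq:sys}
\dot x=F(x,u):=f(x)+g(x)u,\qquad u\in\U,
\end{equation}
where $f:\R^n\to\R^n$ and $g:\R^n\to\R^{n\times m}$ are locally Lipschitz, $f(0)=0$, and $\U\subseteq\R^m$ is convex and contains $0$. For a $C^1$ function $P$ we write
\[
\dot P(x,u):=L_fP(x)+L_gP(x)u=\nabla P(x)^\top F(x,u),
\]
and we omit the arguments when they are clear.

\subsection{Safety constraints}

Let $h\in C^1(\R^n)$ satisfy $h(0)<1$, and assume that $\{h=1\}$ is nonempty and that $\nabla h\ne0$ on it. The safe set is $\C=\{h\le1\}$, so that $\partial\C=\{h=1\}$. We call $h$ a \emph{strict CBF} if every $\xi\in\partial\C$ admits $u\in\U$ with $\dot h(\xi,u)<0$.

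Throughout, $V\in C^1(\R^n)$ is a \emph{CLF on $\C$}. By this we mean that $V$ is positive definite on $\C$, the sets $\{x\in\C:V(x)\le c\}$ are compact, and every $x\in\C\setminus\{0\}$ admits $u\in\U$ with $\dot V(x,u)<0$. The \emph{conflict set} is the closed set
\[
\Gamma:=\{\xi\in\partial\C:\text{no }u\in\U\text{ gives }\dot V<0\text{ and }\dot h<0\}.
\]
Strict compatibility in the sense of \cite{quartz,liufitz} means $\Gamma=\emptyset$.

\subsection{Problem formulation}

We look for a $C^1$ function $W$ that satisfies the CLF inequality, has $\{W\le1\}=\C$, and has the same level sets as $V$ away from $\partial\C$. The last requirement allows a controller designed for $V$ to be kept there. For the converse we use a quantitative form of this problem. Put $\B_\eps:=\{1-\eps\le h\le1\}$.

\begin{defn}\label{def:uniform}
Let $\C$ be compact and $\U=\R^m$. We call $V$ \emph{uniformly patchable} if there are $\alpha,\mu,R>0$ such that, for every sufficiently small $\eps>0$, some positive definite $W_\eps\in C^1(\R^n)$ has the following properties:
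\begin{enumerate}
\item $\{W_\eps\le1\}=\C$, and $W_\eps=\alpha V$ on $\{h\le1-\eps\}$.
\item Every $x\in\B_\eps$ admits $u$ with $|u|\le R$ and
\begin{equation}\label{eq:margin}
\dot W_\eps(x,u)\le-\mu\,(1+|\nabla W_\eps(x)|).
\end{equation}
\end{enumerate}
\end{defn}

\begin{rem}\label{rem:band}
Inequality \eqref{eq:margin} says that $W_\eps$ decreases at rate $\mu$ even when a disturbance of norm at most $\mu$ is added to $\dot x$. By compactness, $\alpha V$ satisfies an inequality of this form on any fixed band $\B_{\eps_0}$ that omits the origin. After adjusting $\mu$ and $R$, we may therefore assume that \eqref{eq:margin} holds on all of $\B_{\eps_0}$.
\end{rem}

\section{Chain compatibility implies smooth patching}

\subsection{Chain compatible CBF and CLF}

A function that changes from $P$ to $Q$ across a thin layer along $\partial\C$ acquires a large gradient in the direction $(Q-P)\nabla h$. The next definition asks for an input that makes this term harmless.

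\begin{defn}\label{def:link}
Let $P,Q\in C^1(\R^n)$. The pair $(P,Q)$ is a \emph{link} if, for every compact $S\subseteq\partial\C$, there are $\mu,R>0$ such that each $\xi\in S$ admits $u\in\U$ with $|u|\le R$ and
\begin{equation}\label{eq:link}
\begin{gathered}
\dot P(\xi,u)\le-\mu,\qquad \dot Q(\xi,u)\le-\mu,\\
(Q(\xi)-P(\xi))\,\dot h(\xi,u)\le0.
\end{gathered}
\end{equation}
It is a \emph{strict link} if, for all $\xi\in\partial\C$ and $\sigma\in\{-1,1\}$ with $\sigma(Q(\xi)-P(\xi))\ge0$, some $u\in\U$ gives
\begin{equation}\label{eq:strictlink}
\dot P(\xi,u)<0,\quad \dot Q(\xi,u)<0,\quad \sigma\dot h(\xi,u)<0.
\end{equation}
\end{defn}

A strict link is a link, because finitely many inputs suffice on each compact set $S\cap\{\sigma(Q-P)\ge0\}$.

\begin{defn}\label{def:chain}
A \emph{chain of length $N\ge0$} is a sequence
\[
V_0=V,\quad V_1,\ \dots,\ V_N,\quad V_{N+1}=V_N+1
\]
in $C^1(\R^n)$ such that every $(V_j,V_{j+1})$ is a link and, for some compact $K\subseteq\C$, the functions $V_1,\dots,V_N$ equal $V$ on $\C\setminus K$. If a chain exists, $h$ and $V$ are \emph{chain compatible}.
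\end{defn}

\begin{rem}
If $\C$ is compact we take $K=\C$. Strict compatibility says precisely that $(V,V+1)$ is a strict link. A chain of length zero needs only $\dot h\le0$, with locally bounded inputs and locally uniform decay of $V$. For $N\ge1$, the input that decreases $V$ may point out of $\C$ wherever $V_1\le V$.
\end{rem}

\subsection{A boundary coordinate}

Since $\nabla h$ is only continuous, $1-h$ is not a convenient measure of distance to $\partial\C$. We use a hitting time, as in \cite{quartz}, but for an auxiliary vector field.

\begin{lemma}\label{lem:rho}
There are a function $\rho\in C^1(\R^n)$ with the same sign as $1-h$, a $C^1$ map $\pi:\{|\rho|<1\}\to\partial\C$, and a continuous $a:\partial\C\to(0,\infty)$ such that, with $\xi=\pi(x)$, we have $|x-\xi|\le|\rho(x)|$ and
\begin{equation}\label{eq:rho}
-\nabla\rho(x)=a(\xi)\nabla h(\xi)+O(|\rho(x)|),
\end{equation}
uniformly on bounded subsets of $\{|\rho|<1\}$.
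\end{lemma}

\begin{proof}
A partition of unity gives a smooth vector field $X$ with $|X|\le1$ and $\nabla h^\top X>0$ on $\partial\C$. Its flow $\varphi_t$ is complete. Each orbit meets $\partial\C$ at most once, because $h$ has positive derivative at every crossing. By the implicit function theorem, the points whose orbits meet $\partial\C$ form an open set $D$, on which the signed hitting time $\tau$ is $C^1$. Put $\xi=\pi(x)=\varphi_{\tau(x)}(x)$. Differentiating $h(\pi(x))=1$ gives
\[
-\nabla\tau(x)=\frac{D\varphi_{\tau(x)}(x)^\top\nabla h(\xi)}{\nabla h(\xi)^\top X(\xi)}.
\]
For $|t|\le1$ we have $D\varphi_t=I+O(|t|)$ on bounded sets. Thus $\tau$ satisfies \eqref{eq:rho} with $a=1/(\nabla h^\top X)$.

On $D$, let $\rho$ be $\tau$ composed with a smooth, odd, nondecreasing function that is the identity on $[-1,1]$ and equals $2$ on $[2,\infty)$. Off $D$, put $\rho=2$ in $\C$ and $\rho=-2$ outside $\C$. The set $\{|\tau|\le2\}$ is closed in $\R^n$ and $\rho$ is locally constant off it, so $\rho$ is $C^1$.
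\end{proof}

\subsection{Smooth patching along a chain}

\begin{thm}\label{thm:patch}
Let $h$ and $V$ be chain compatible, and let $G$ be any open neighborhood of $\partial\C$. Then there is a positive definite $W\in C^1(\R^n)$ with the following properties:
\begin{enumerate}
\item $\{W\le1\}=\C$, $\{W=1\}=\partial\C$, and $\{W\le c\}$ is compact for every $c<1$.
\item Every $x\in\Int\C\setminus\{0\}$ admits $u\in\U$ with $\dot W(x,u)<0$.
\item On $\partial\C$, $\nabla W$ is a positive multiple of $\nabla h$. In particular, if $h$ is a strict CBF, property 2) holds on all of $\C\setminus\{0\}$.
\item $W=\gamma(V)$ on $\C\setminus G$, for a $C^1$ function $\gamma$ with $\gamma'>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Shrink $G$ so that $0\notin\overline G$. Fix a nondecreasing $C^1$ function $\beta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty]$.

\emph{Step 1: Passing from $V$ to $V_N$.} We use a standard logarithmic cutoff. For $\eta\in(0,1)$, let $s=\eta\log(\eta/\rho)$ on $\Int\C$ and $s=\infty$ elsewhere. Define
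\begin{equation}\label{eq:P}
P:=V+\sum_{j=0}^{N-1}\beta(s-j)\,(V_{j+1}-V_j).
\end{equation}
Then $P=V_N$ where $\rho\le\eta e^{-N/\eta}$, so $P$ is $C^1$. On $\C$, the functions $P$ and $V$ and their gradients agree outside the compact layer $\Lambda=K\cap\{\rho\le\eta\}$.

Let $x\in\Lambda$, $\xi=\pi(x)$, and $j=\min\{\lfloor s(x)\rfloor,N\}$. If $j<N$, then, with $b=\beta(s-j)$,
\begin{align*}
\nabla P={}&(1-b)\nabla V_j+b\nabla V_{j+1}\\
&-\frac{\eta}{\rho}\,\beta'(s-j)(V_{j+1}-V_j)\nabla\rho.
\end{align*}
The values of $V_{j+1}-V_j$ at $x$ and $\xi$ differ by $O(\rho(x))$. Together with \eqref{eq:rho}, this gives
\begin{equation}\label{eq:gradP}
\nabla P(x)=p+\lambda\nabla h(\xi)+o(1)
\end{equation}
as $\eta\to0$, uniformly on $\Lambda$. Here $p$ is a convex combination of $\nabla V_j(\xi)$ and $\nabla V_{j+1}(\xi)$, and
\[
\lambda=\frac{\eta}{\rho(x)}\,\beta'(s-j)\,a(\xi)\,(V_{j+1}(\xi)-V_j(\xi)).
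\]
If $j=N$, then \eqref{eq:gradP} holds with $p=\nabla V_N(\xi)$ and $\lambda=0$.

The number $\lambda$ may be large, but $|\lambda|\rho(x)=O(\eta)$. Also $F(x,u)-F(\xi,u)=O(\rho(x))$ for bounded $u$. Hence, uniformly for bounded $u$,
\begin{equation}\label{eq:dotP}
\dot P(x,u)=p^\top F(\xi,u)+\lambda\dot h(\xi,u)+o(1).
\end{equation}
Take the input supplied at $\xi$ by the link $(V_j,V_{j+1})$. The first term is at most $-\mu$, with $\mu>0$ independent of $x$ and $\eta$, and the second is nonpositive. Fix $\eta$ so small that $\dot P<0$ for these inputs and $\Lambda\subseteq G$.

Thus $P$ satisfies the CLF inequality on $\C\setminus\{0\}$. It has compact sublevel sets in $\C$, so it attains its minimum over $\C$. A minimizer cannot lie in $\Int\C\setminus\{0\}$, where $\nabla P\ne0$. At a minimizer on $\partial\C$ we would have $\nabla V_N=\nabla P=-c\nabla h$ with $c\ge0$, contradicting the last link. So the origin is the only minimizer, and $P$ is a CLF on $\C$.

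\emph{Step 2: Attaching the barrier.} For $k\ge1$ let $A_k=\{x\in\C:k-1\le|x|\le k\}$. By the last link and uniform continuity, there are $\mu_k,R_k>0$ and $\delta_k\in(0,1)$ with the following property. Each $x\in A_k$ with $\rho(x)\le\delta_k$ lies in $G$ and admits $u\in\U$ with
\[
|u|\le R_k,\qquad \dot P(x,u)\le-\mu_k,\qquad \dot h(\pi(x),u)\le0.
\]
By \eqref{eq:rho} and the Lipschitz property of $F$, this input gives $\dot\rho(x,u)\ge-L_k\rho(x)$ for a constant $L_k$.

Choose a smooth $\delta:\R^n\to(0,1)$ with $\delta\le\delta_k$ on $A_k$. Let $\omega(t)=(3t-t^3)/2$ for $|t|\le1$ and $\omega(t)=\operatorname{sign}t$ otherwise. Then $\omega$ is $C^1$, and $0\le t\omega'(t)\le\omega(t)$ for $t\ge0$. Put $q=\omega(\rho/\delta)$. If $x\in A_k$ and $t=\rho(x)/\delta(x)\in(0,1]$, the same input gives
\[
\dot q=t\omega'(t)\bigl(\dot\rho/\rho-\dot\delta/\delta\bigr)\ge-M_kq
\]
for a constant $M_k>0$.

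Since $P$ has compact sublevel sets in $\C$, the compact sets $P(A_k)$ form a locally finite family in $\R$. There is therefore a $C^1$ function $\theta$ with $\theta(0)=0$, $\theta'\ge1$, and $\theta'>M_k/\mu_k$ on $P(A_k)$ for every $k$. Define
\begin{equation}\label{eq:W}
W:=1-q\,e^{-\theta(P)},\qquad \gamma:=1-e^{-\theta}.
\end{equation}

\emph{Step 3: The four properties.} The function $1-W$ has the sign of $\rho$. Moreover $W(0)=0$ and $W\ge\gamma(P)$ on $\C$. This proves positive definiteness and 1). At points of $A_k$ with $0<\rho\le\delta$, the input above gives
\[
\dot W\le q\,e^{-\theta(P)}\bigl(M_k-\mu_k\theta'(P)\bigr)<0.
\]
Where $\rho>\delta$ we have $W=\gamma(P)$, and Step 1 applies. This proves 2). On $\partial\C$ we have $\nabla W=-\frac{3}{2\delta}e^{-\theta(P)}\nabla\rho$, which gives 3). On $\C\setminus G$ we have $\rho>\delta$ and $P=V$, which gives 4).
\end{proof}

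\begin{cor}\label{cor:feedback}
If $h$ and $V$ are chain compatible, there is a feedback $\kappa:\Int\C\to\U$, smooth off the origin, that makes the origin asymptotically stable. All solutions from $\Int\C$ stay in $\Int\C$ and tend to the origin. If $h$ is also a strict CBF, the same holds with $\C$ in place of $\Int\C$.
\end{cor}

\begin{proof}
As in \cite{artstein}, combine locally valid constant inputs by a smooth partition of unity, and put $\kappa(0)=0$. Since $\U$ is convex and $\dot W$ is affine in $u$, the feedback takes values in $\U$ and gives $\dot W<0$ off the origin. Lyapunov's argument applies on each compact set $\{W\le c\}$, $c<1$. If $h$ is strict, the construction extends to $\partial\C$, and solutions from $\partial\C$ enter $\Int\C$ immediately.
\end{proof}

\begin{rem}
Property 3) cannot be improved. For any $C^1$ function $W$ with $\{W\le1\}=\C$, the gradient on $\partial\C$ is a nonnegative multiple of $\nabla h$. Strict decrease of $W$ there forces strict decrease of $h$.
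\end{rem}

\section{Uniform patching implies chain compatibility}

In this section and the next, $\C$ is compact and $\U=\R^m$, as in \cite{liufitz}.

\subsection{An exact criterion}

\begin{thm}\label{thm:exact}
Let $\C$ be compact and $\U=\R^m$. The following are equivalent:
\begin{enumerate}
\item[(a)] $V$ is uniformly patchable.
\item[(b)] $h$ is a strict CBF, and $h$ and $V$ are chain compatible.
\item[(c)] There is a chain of strict links in which $V_1,\dots,V_N$ are polynomials.
\end{enumerate}
\end{thm}

\begin{proof}
Statement (c) implies (b), because the last strict link makes $h$ a strict CBF.

\emph{(b) implies (a).} By compactness there are $c>0$ and a bounded family of inputs $u_*(\xi)$ with $\dot h(\xi,u_*)\le-c$ on $\partial\C$. For a link input $u$ at $\xi$, put
\begin{equation}\label{eq:upm}
u^\pm=u\pm r(u_*-u).
\end{equation}
For a fixed small $r\in(0,1)$, both inputs still decrease both functions of the link at rate $\mu/2$. If $\dot h(\xi,u)\le0$, then $\dot h(\xi,u^+)\le-rc$. If $\dot h(\xi,u)\ge0$, then $\dot h(\xi,u^-)\ge rc$.

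Take $P$ from \eqref{eq:P}, with $K=\C$. In \eqref{eq:dotP}, use $u^+$ when $\lambda\ge0$ and $u^-$ when $\lambda<0$. On $\Lambda$ we obtain
\[
\dot P\le-\mu/2-rc|\lambda|+o(1),\qquad |\nabla P|=O(1+|\lambda|).
\]
Elsewhere in $\C$ we have $P=V$. So $P$ satisfies an inequality of the form \eqref{eq:margin} on $\B_{\eps_0}$, with constants independent of small $\eta$.

Fix $\alpha>0$ with $\alpha V_j\le1/2$ on $\C$ for $j\le N$. Given $\eps$, take $\eta$ so small that $\Lambda\subseteq\{h>1-\eps\}$. Then take $0<\delta<\min\{\eps,1/2\}$ so small that $P=V_N$ near $\B_\delta$ and each point of $\B_\delta$ admits an input with $\dot V_N\le-c'$ and $\dot h\le-c'$. The inputs $u^+$ of the last link provide this, with $c'>0$ and an input bound independent of $\eps$. We finish with the patching formula of \cite{liufitz}:
\[
W_\eps=(1-b)\alpha P+bh,\qquad b=\beta\bigl(1-(1-h)/\delta\bigr).
\]
This function is positive definite and satisfies 1) of Definition~\ref{def:uniform}. On $\B_\delta$,
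\[
\nabla W_\eps=(1-b)\alpha\nabla V_N+\bigl(b+\beta'\,(h-\alpha V_N)/\delta\bigr)\nabla h.
\]
The two coefficients are nonnegative, and their sum $\Sigma$ is at least $\min\{\alpha,1\}$. Hence $\dot W_\eps\le-c'\Sigma$ and $1+|\nabla W_\eps|=O(\Sigma)$. On the rest of $\B_\eps$ we have $W_\eps=\alpha P$. This proves (a).

\emph{(a) implies (c).} We build the chain from slices of one thin patch. Strict links are unaffected by a common positive scaling, and the last link does not depend on the positive constant added to $V_N$. We may therefore assume $\alpha=1$.

\emph{Step 1: The slicing direction.} On $\partial\C$, $\nabla W_\eps$ is a nonnegative multiple of $\nabla h$. By \eqref{eq:margin} the multiple is positive, and there is $c_0>0$ such that each $\xi\in\partial\C$ admits $|u|\le R$ with $\dot h\le-2c_0$. Put $\ell=|L_gh|$ and $\ell_0=c_0/(4R)$. For $\xi\in\partial\C$ it follows that
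\begin{equation}\label{eq:fold}
\ell(\xi)\le2\ell_0,\ |u|\le R\quad\Longrightarrow\quad\dot h(\xi,u)\le-c_0.
\end{equation}
Choose a smooth $\chi:\R^n\to[0,1]$ that, on $\partial\C$, equals $1$ where $\ell\le\ell_0$ and $0$ where $\ell\ge2\ell_0$. Replacing $\chi$ by its square, we have $|\nabla\chi|=O(\sqrt\chi)$ on $\partial\C$.

Where $\ell>0$, put $w=L_gh^\top/\ell^2$, so that $L_gh\,w=1$. Interpolating between $gw$ and $\nabla h/|\nabla h|^2$ gives a continuous field $Y_0$ on $\partial\C$ with
\[
\nabla h^\top Y_0=1,\qquad Y_0=gw\ \text{ where }\ell\ge\ell_0.
\]
Let $\mu_1=\min\{\mu,c_0\}$, and let $H$ be the maximum of $|\dot h(\xi,u)|$ over $\xi\in\partial\C$ and $|u|\le R$. Choose a smooth field $Y$ on $\R^n$ such that, on $\partial\C$,
\[
|Y-Y_0|\le\mu_1/(2H),\qquad \nabla h^\top Y\ge1/2.
\]

\emph{Step 2: A path of functions.} For small $\delta>0$ and $t\in[0,1]$, put $T_t(x)=x-\delta(1-t)Y(x)$ and $W=W_{\delta/4}$. Then $T_t(\partial\C)\subseteq\B_{\eps_0}$ and $T_0(\partial\C)\subseteq\{h<1-\delta/4\}$. Define
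\begin{align*}
Q_t&=W\circ T_t+V-V\circ T_0,\\
P_t&=(1-\chi)Q_t+\chi\bigl(V+t+(h-1)/\delta\bigr).
\end{align*}
The function $P_t(x)$ is jointly $C^1$, and near $\partial\C$,
\begin{equation}\label{eq:P0}
P_0=V+\chi\,(h-1)/\delta.
\end{equation}
Fix $(\xi,t)\in\partial\C\times[0,1]$. With $\chi=\chi(\xi)$, write
\begin{align*}
q&=\nabla W(T_t\xi),\qquad p=(1-\chi)q+(\chi/\delta)\nabla h(\xi),\\
M&=(1-\chi)(1+|q|)+\chi/\delta\ \ge1,\\
d&=\partial_tP_t(\xi)=(1-\chi)\,\delta\,q^\top Y(\xi)+\chi.
\end{align*}
The following estimates hold as $\delta\to0$, uniformly in $(\xi,t)$. We have $\nabla Q_t(\xi)=q+o(1)(1+|q|)$. The values $Q_t(\xi)$ are bounded, since $0\le W\le1$ on $\C$. Also $\chi\le\sqrt\chi\le\sqrt\delta\,M$. Thus the terms $\chi\nabla V$ and $(V+t-Q_t)\nabla\chi$ of $\nabla P_t(\xi)$ are $o(1)M$. Together with the choice of $Y$, this gives
\begin{equation}\label{eq:slice}
\nabla P_t(\xi)=p+o(1)M,\qquad
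\Bigl|\frac d\delta-p^\top Y_0\Bigr|\le\frac{\mu_1M}{2H}.
\end{equation}
Let $u$ be an input satisfying \eqref{eq:margin} at $T_t\xi$, as in Remark~\ref{rem:band}. We have $F(\xi,u)-F(T_t\xi,u)=O(\delta)$, and \eqref{eq:fold} applies whenever $\chi>0$. Hence
\begin{equation}\label{eq:pF}
p^\top F(\xi,u)\le(-\mu_1+o(1))M.
\end{equation}

\emph{Step 3: Inputs with the required sign.} We claim that the following holds for one sufficiently small $\delta$ and all $(\xi,t)$. If $\sigma\in\{-1,1\}$ and $\sigma d\ge0$, there is an input $v$ with
\[
\dot P_t(\xi,v)<0,\qquad\sigma\dot h(\xi,v)<0,
\]
and with $\dot V(\xi,v)<0$ as well when $t=0$.

Put $e=\dot h(\xi,u)$. If $\sigma e<0$, take $v=u$ and use \eqref{eq:slice} and \eqref{eq:pF}. For $t=0$ we have $q=\nabla V(T_0\xi)$, so also $\dot V(\xi,u)\le-\mu+o(1)$.

If $\sigma e\ge0$, then $ed\ge0$. This excludes $\chi=1$, where $d=1$ and $e<0$. So $\ell(\xi)>\ell_0$. The input $v_0=u-ew(\xi)$ satisfies $\dot h(\xi,v_0)=0$, and the vector $F(\xi,v_0)=F(\xi,u)-eY_0(\xi)$ is uniformly bounded. By \eqref{eq:slice} and \eqref{eq:pF},
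\[
\dot P_t(\xi,v_0)\le(-\mu_1+o(1))M-\frac{ed}{\delta}+\frac{\mu_1M}{2}<0.
\]
For $t=0$, \eqref{eq:P0} gives $\dot V(\xi,v_0)=\dot P_0(\xi,v_0)$. Now $v=v_0-\sigma r w(\xi)$ proves the claim when $r>0$ is small.

\emph{Step 4: Discretization.} Fix this $\delta$, and put $V_0=V$ and $V_j=P_{j/N}$ for $1\le j\le N$. At $t=1$, $q$ is a positive multiple of $\nabla h(\xi)$, so $d>0$. The claim with $\sigma=1$ shows that $(V_N,V_N+1)$ is a strict link.

Suppose that, for infinitely many $N$, some pair $(V_j,V_{j+1})$ with $j=j_N<N$ fails to be a strict link at a point $\xi_N$. Along a subsequence the offending sign $\sigma$ is constant and $(\xi_N,j_N/N)\to(\xi,t)$. Since $V_0=P_0$ on $\partial\C$, the mean value theorem gives $\sigma\,\partial_tP_t(\xi)\ge0$. By continuity, the input $v$ from the claim satisfies \eqref{eq:strictlink} at $\xi_N$ for large $N$. (If $j_N=0$ infinitely often, then $t=0$ and we use $\dot V(\xi,v)<0$.) This is a contradiction, so all the pairs are strict links for large $N$.

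Finally, for each $\sigma$, the alternative ``$\sigma(Q-P)(\xi)<0$, or \eqref{eq:strictlink} is solvable'' is an open condition on $\xi$ and on the values and gradients of $P,Q$ at $\xi$. Since $\partial\C$ is compact, strict links persist under small $C^1$ perturbations. Approximating $V_1,\dots,V_N$ by polynomials in $C^1$ on a ball containing $\C$ proves (c).
\end{proof}

\subsection{What happens at a conflict point}

If $h$ is a strict CBF, then
\begin{equation}\label{eq:conflict}
\xi\in\Gamma,\ \dot V(\xi,u)<0\quad\Longrightarrow\quad\dot h(\xi,u)>0.
\end{equation}
Otherwise the input $u^+$ in \eqref{eq:upm}, with $r$ small, would strictly decrease both functions.

\begin{proposition}\label{prop:below}
Let $W_\eps$ be as in Definition~\ref{def:uniform}, and let $\xi\in\Gamma$. Then:
\begin{enumerate}
\item Some trajectory of \eqref{eq:sys} starts at $\xi$, stays on $\partial\C$, and reaches a point where $V<V(\xi)$.
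\item For every small $\eps$, $W_\eps<\alpha V$ somewhere in $\C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume $\alpha=1$. By Theorem~\ref{thm:exact}, \eqref{eq:conflict} holds. By compactness, there is a ball $D$ about $\xi$ on which $|u|\le R$ and $\dot V\le-\mu/2$ imply $\dot h>0$. A partition of unity gives a smooth feedback, bounded by $R$, with $\dot W_\eps\le-\mu/2$ near $\B_\eps$.

Start closed-loop solutions $x_\eps$ on the edge $\{h=1-\eps\}$, with $x_\eps(0)\to\xi$. They cannot cross $\partial\C$. For small $\eps$ we have $\nabla W_\eps=\nabla V$ on the edge, so they cannot return to it within $D$. Their first return times therefore satisfy $t_0\le t_\eps\le2/\mu$ for a fixed $t_0>0$, and
\[
V(x_\eps(t_\eps))\le V(x_\eps(0))-\mu t_0/2.
\]
By the Arzel\`a--Ascoli theorem and weak-$*$ compactness of the inputs, a subsequence converges to a trajectory $x$ on $\partial\C$ with input bounded by $R$. This proves 1).

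If $W_\eps\ge V$ on $\C$ along a sequence $\eps\to0$, take the limit along that sequence. Then $V(x(t))\le V(\xi)-\mu t/2$ on $[0,t_0]$. A cluster point of $(x(t)-\xi)/t$ as $t\downarrow0$ has the form $F(\xi,u)$, with $\dot V(\xi,u)<0$ and $\dot h(\xi,u)=0$. This contradicts \eqref{eq:conflict}.
\end{proof}

\begin{rem}
The patches of \cite{liufitz,liu} satisfy $W\ge\alpha V$ on $\C$. So does every $W=\Psi(V,h)$ with $\Psi(v,s)$ nondecreasing in $s$, as in \cite{wang}, and equal to $\alpha v$ for $s\le1-\eps$. No uniform family of either form exists when $\Gamma\ne\emptyset$.
\end{rem}

\section{Verification}

\subsection{Verification of strict links}

By \cite[Lemma~2]{liufitz}, a system $Au<b$ is solvable if and only if $\lambda^\top b>0$ for every probability vector $\lambda$ with $\lambda^\top A=0$. Hence $(P,Q)$ is a strict link if and only if, for $\sigma=\pm1$, all $x$, and all probability vectors $\lambda\in\R^3$,
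\begin{equation}\label{eq:farkas}
\begin{aligned}
&\bigl(h=1\ \wedge\ \sigma(Q-P)\ge0\\
&\quad\wedge\ \lambda_1L_gP+\lambda_2L_gQ+\sigma\lambda_3L_gh=0\bigr)\\
&\Longrightarrow\ \lambda_1L_fP+\lambda_2L_fQ+\sigma\lambda_3L_fh<0.
\end{aligned}
\end{equation}
This is a universal formula over a compact domain, of the kind that \cite{liufitz} checks with the solver dReal \cite{gao}. By Theorem~\ref{thm:exact}, every uniformly patchable CLF is certified by finitely many such formulas with polynomial auxiliary functions.

\subsection{Verification for single-input systems}

Let $m=1$, let $f,g$ be $C^1$, and let $h$ be a strict CBF of class $C^2$. Where $L_gh\ne0$, exactly one input keeps the velocity tangent to $\partial\C$. It produces the \emph{sliding field}
\[
Z=f-(L_fh/L_gh)\,g.
\]
Let $\mathcal O$ be the relatively open set of points of $\partial\C$ at which some input gives $\dot V<0<\dot h$. Then $L_gh\ne0$ on $\mathcal O$, and
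\begin{equation}\label{eq:Gamma}
\Gamma=\{\xi\in\mathcal O:L_ZV(\xi)\ge0\}.
\end{equation}
Indeed, \eqref{eq:conflict} gives one inclusion. At a point of $\mathcal O\setminus\Gamma$, inputs that decrease $V$ exist with either sign of $\dot h$, and a convex combination of them gives $L_ZV<0$.

\begin{thm}\label{thm:slide}
Let $\C$ be compact, $\U=\R$, $f,g\in C^1$, and let $h\in C^2$ be a strict CBF. A chain of length at most one exists if and only if, for every $\xi\in\Gamma$, the forward trajectory of $Z$ from $\xi$ reaches a point where $V<V(\xi)$ without leaving $\mathcal O$.
\end{thm}

\begin{proof}
\emph{Sufficiency.} If $\Gamma=\emptyset$, take $N=0$. Otherwise let $\xi\in\Gamma$, and let its trajectory reach a lower value of $V$ at time $T$. If the orbit is periodic, take $T$ less than the period. The arc is then embedded, so it has a compact $C^1$ flow box in $\mathcal O$. The box has coordinates $(t,z)\in[-\tau,T]\times\{|z|\le r\}$, with $Z=\partial_t$ and $\xi=(0,0)$.

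Choose $c_1<c_2<V(\xi)$ and $r$ so that $V<c_1$ on the face $t=T$. Choose a $C^1$ function $\zeta$ with $\zeta'<0$, $\zeta(-\tau)>\max_{\partial\C}V$, $\zeta(0)=c_2$, and $\zeta(T)=c_1$. For large $L$, the function $Q=\zeta(t)+L|z|^2$ exceeds $V$ on the boundary of the box. It satisfies $L_ZQ<0$ and $Q(\xi)<V(\xi)$.

By compactness of $\Gamma$, there are finitely many such functions $Q_1,\dots,Q_k$ and $\eta>0$ with two properties. Each $Q_i$ exceeds $V+\eta$ on the boundary of its box. At each point of $\Gamma$, some $Q_i$ is defined and at most $V-k\eta$.

We take a smooth minimum. Let $\psi$ be convex and $C^1$, with $\psi(s)=0$ for $s\le-\eta$ and $\psi(s)=s$ for $s\ge\eta$. On $\partial\C$, put $S_0=V$ and
\[
S_i=S_{i-1}-\psi(S_{i-1}-Q_i)
\]
in the $i$th box, with $S_i=S_{i-1}$ elsewhere. The correction vanishes near the boundary of the box. So $S:=S_k$ is $C^1$, $S\le V$, and $S=V$ off the union $E$ of the boxes. The differential of $S$ is a convex combination of those of $V$ and the $Q_i$.

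Suppose $V$ has positive weight in this combination at some point. Then $S_{i-1}-Q_i<\eta$ for every box containing the point. Each step lowers the value by at most $\eta$, so $Q_i>V-k\eta$ for all these boxes, and the point is not in $\Gamma$. With \eqref{eq:Gamma}, this proves $L_ZS<0$ on $\mathcal O$.

Extend $S$ to $\R^n$ by composing $V-S$ with $\pi$ and cutting off away from $\partial\C$. Then $\nabla S=\nabla V$ on $\partial\C\setminus E$. Choose a smooth $\chi\ge0$ with $\chi=1$ on $E$ and $E':=\partial\C\cap\operatorname{supp}\chi\subseteq\mathcal O$. Put
\[
V_1=S-L'\chi\,(h-1).
\]
On $\partial\C$ we have $V_1\le V$ and $\nabla V_1=\nabla S-L'\chi\nabla h$. On $E'$ there are bounded inputs with $\dot V\le-c$ and $\dot h\ge c$ for some $c>0$. For large $L'$ they give $\dot V_1\le-c$, so they satisfy \eqref{eq:link} for $(V,V_1)$. The sliding input gives $\dot h=0$ and $\dot V_1=L_ZS<0$ on the compact set $E'$, so it satisfies \eqref{eq:link} for $(V_1,V_1+1)$. On $\partial\C\setminus E'$, $V_1$ agrees with $V$ to first order. The closure of this set misses $\Gamma$, so both link conditions hold uniformly there too.

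\emph{Necessity.} Let $V,V_1,V_1+1$ be a chain, taking $V_1=V$ if $N=0$. Put $\Omega=\partial\C\cap\{V_1<V\}$. On $\Omega\cup\Gamma$, the input of the first link has $\dot h\ge0$, by \eqref{eq:link} and \eqref{eq:conflict}. Passing to limits, such inputs exist on $\overline\Omega$ as well. The perturbation $u^-$ in \eqref{eq:upm} shows that $\overline\Omega\subseteq\mathcal O$. A convex combination with the input of the last link gives $L_ZV_1\le-\mu$ on $\overline\Omega\cup\Gamma$.

At $\xi\in\Gamma$, the first link input has $\dot h>0$, so $V_1(\xi)\le V(\xi)$. Also $L_Z(V-V_1)(\xi)\ge\mu$. The trajectory from $\xi$ therefore lies in $\Omega$ for small positive times. Since $V_1$ is bounded on $\partial\C$, it leaves $\Omega$ in finite time. At the exit point, $V=V_1<V_1(\xi)\le V(\xi)$.
\end{proof}

We apply this to the strict-feedback system
\begin{equation}\label{eq:sf}
\dot y=f_0(y)+g_0(y)z,\qquad\dot z=u\in\R,
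\end{equation}
with $y\in\R^{n-1}$, $z\in\R$, and $f_0,g_0\in C^1$. A \emph{backstepping CLF} is $V=v(y)+(z-k(y))^2$, where $v,k\in C^1$, $v$ is positive definite, $k(0)=0$, and $\nabla v^\top(f_0+g_0k)<0$ for $y\ne0$. Write $\C_y=\{z:(y,z)\in\C\}$, and let subscripts on $V$ and $h$ denote partial derivatives.

\begin{cor}\label{cor:back}
For \eqref{eq:sf}, let $V$ be a backstepping CLF, let $\C$ be compact, and let $h\in C^2$ be a strict CBF with $h_{zz}>0$. Then $V$ is uniformly patchable if
\begin{equation}\label{eq:slicecond}
\min_{z\in\C_y}\nabla v(y)^\top\bigl(f_0(y)+g_0(y)z\bigr)<0
\end{equation}
for all $y\ne0$ with $\C_y\ne\emptyset$. If $n=2$, then $V$ is uniformly patchable if and only if every point of $\C$ can be steered asymptotically to the origin within $\C$.
\end{cor}

\begin{proof}
Let $E=\partial\C\cap\{V_zh_z<0\}$. Inputs of large magnitude show that $E\subseteq\mathcal O$ and that $\Gamma$ misses $\{V_zh_z>0\}$. On $\Gamma$ we have $h_z\ne0$. We also have $V_z\ne0$ there, since otherwise every input would decrease $V$. So $\Gamma\subseteq E$.

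Each nonempty $\C_y$ is an interval. It is a single point exactly when it contains a point with $h=1$ and $h_z=0$. Hence, at any $(y,z)\in\overline E$, $z$ is the point of $\C_y$ nearest to $k(y)$. In particular $y\ne0$. The quantity $\dot v$ is affine in $z$ and is negative at $k(y)$. By \eqref{eq:slicecond} it is also negative at some point of $\C_y$. Thus $\dot v<0$ on the compact set $\overline E$.

The function $\underline h(y)=\min_zh(y,z)$ is $C^1$ near the projection of $\C$. On $\partial\C$ it is at most $1$, with equality exactly where $h_z=0$. At those points its derivative along \eqref{eq:sf} equals $L_fh<0$. By compactness, this derivative is negative on $\partial\C\cap\{\underline h\ge1-r\}$ for some $r>0$. Every forward trajectory of $Z$ therefore stays in a compact subset of $\{h_z\ne0\}$ and exists for all time.

A trajectory from $\xi\in\Gamma$ decreases $v$ at a uniform rate while in $E$. It must thus reach a first point where $V_z=0$, and this point lies in $\mathcal O$. There $V=v$, which is less than the initial value of $v$ and hence less than $V(\xi)$. Theorems~\ref{thm:slide} and~\ref{thm:exact} give the first assertion.

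Let $n=2$. Uniform patchability implies safe steering, by Theorem~\ref{thm:exact} and Corollary~\ref{cor:feedback}. Conversely, suppose \eqref{eq:slicecond} fails at some $y_0$, say $y_0>0$. Since $v'(y)$ has the sign of $y$, we have $\dot y\ge0$ on $\C_{y_0}$. If this slice is a point, strictness of $h$ gives $\dot y>0$ there. Otherwise the endpoints of $\C_y$ are $C^1$ in $y$ near $y_0$. In both cases $\dot y\ge-L|y-y_0|$ on $\C$ for $y$ near $y_0$ and some $L$. By Gr\"onwall's inequality, no trajectory in $\C$ passes from this slice into $\{y<y_0\}$, so safe steering fails.
\end{proof}

\section{Examples}

Both examples are verified analytically.

\begin{example}[A patchable pair with a conflict]
Take $\dot y=-y+z$, $\dot z=u$, $V=y^2+z^2$, and
\[
h=y^2+(z+\phi(y))^2,\qquad\phi(y)=\tfrac12+5y(1-y^2).
\]
The set $\C$ is compact and $h(0)=1/4$. On $\partial\C$, $h_z$ vanishes only at $(\pm1,-1/2)$, where $\dot h=-2-y<0$. So $h$ is a strict CBF. It fails the CLF inequality at its critical point $(0,-1/2)$.

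At the boundary point $(0.8,-1.34)$,
\[
\dot h=8.3888+1.2u,\qquad\dot V=-3.424-2.68u.
\]
Every input with $\dot h\le0$ gives $\dot V>15$. The pair is thus incompatible, even in the nonstrict sense, and stays so under small $C^1$ perturbations.

Condition \eqref{eq:slicecond} nevertheless holds, with $v=y^2$ and $k=0$. For $0<y\le1$, take $z=-\phi(y)<0$. For $-1\le y<0$, take $z=-\phi(y)+\sqrt{1-y^2}$, which gives
\[
\dot y\ge|y|+\sqrt{1-y^2}-\tfrac12>0.
\]
By Corollary~\ref{cor:back}, there is a CLBF for exactly $\C$ that is a multiple of $y^2+z^2$ outside an arbitrarily thin band.
\end{example}

\begin{example}[An unbounded set with no strict barrier]
Put $r_1=x_1-1$ and $r_2=x_2$, and consider
\[
\dot x_1=-x_1,\quad\dot x_2=-x_2,\quad\dot x_3=r_1^2r_2+r_1^3u_1+r_2^3u_2,
\]
with $\U=\R^2$, $h=x_3$, and $V=|x|^2$. Where $r\ne0$ we can assign $\dot x_3=-x_3$, and where $r=0$ we have $\dot V=-2$. So $V$ is a CLF. The input
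\[
u=-\frac{r_1^2r_2+|r|^4}{r_1^6+r_2^6}\,(r_1^3,r_2^3)^\top,
\]
with $u=0$ at $r=0$, is locally bounded. On $\partial\C$ it gives $\dot h=-|r|^4\le0$ and $\dot V=-2(x_1^2+x_2^2+|r|^4)$, which is continuous and negative. Hence $(V,V+1)$ is a link. Theorem~\ref{thm:patch} and Corollary~\ref{cor:feedback} give an exact $C^1$ certificate and a safe stabilizing feedback that is smooth on $\Int\C\setminus\{0\}$.

At $(1,0,1)$ every input gives $\dot h=0$, so no strictly compatible pair exists for this set. Moreover, no feedback $\kappa$ that is continuous on $\C$ near this point keeps $\C$ invariant. Such a feedback would satisfy $\dot h\le0$ on $\partial\C$ nearby. Dividing by $|r|^3$ and letting $r\to0$ along rays would give $r_1^2r_2+c_1r_1^3+c_2r_2^3\le0$ on $\R^2$, where $c=\kappa(1,0,1)$. This is impossible for a nonzero odd polynomial.
\end{example}

\section{Conclusions}

Chain compatibility extends smooth patching to conflicting CBF-CLF pairs, nonstrict barriers, and unbounded safe sets. For compact sets with a strict barrier and unconstrained inputs, it is exactly the condition for uniform patching. This converse concerns the given CLF: when it fails, a CLBF unrelated to that CLF may still exist. For unbounded sets and constrained inputs we have proved sufficiency only. A converse in those settings and bounds on the length of a shortest chain remain open.

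\end{document}
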